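# The Regret Tail of Parameter-Free Heavy-Tailed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In heavy-tailed bandits, rewards satisfy $\mathbb E|X|^{1+\epsilon}\le u$. For unknown $u$, Genalti and Metelli (2026) determined the attainable expected regret and showed that Explore-Then-Commit attains it. We ask how often a strategy with such a guarantee fails. For any budget on the worst-case expected regret above the minimax order, we determine the optimal regret tail up to a constant factor in the exponent. The result holds for every number of arms and every horizon, and one algorithm is optimal at all thresholds simultaneously. The answer involves an obstruction that is absent when $u$ is known: a scale-free learner must trust rare large rewards, and a bad arm can produce them by chance. With finite variance and expected regret of order $T^{2/3}$, the optimal probability of linear regret is $\exp(-\Theta(T^{1/3}\log T))$, whereas Explore-Then-Commit fails with polynomial probability. Along the adaptation frontier, more exploration eventually makes failure more likely. For every $\epsilon$, the safest point pulls each arm about $\sqrt T$ times.

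## 1 Introduction

Heavy-tailed bandits model decision problems in which the reward $X$ of each arm satisfies only $\mathbb E|X|^{1+\epsilon}\le u$, for some $\epsilon\in(0,1]$. Throughout, let
$$\rho=\frac{\epsilon}{1+\epsilon}\in(0,1/2].$$
With $K$ arms, horizon $T$ and known $(\epsilon,u)$, the minimax expected regret is $u^{1/(1+\epsilon)}K^\rho T^{1-\rho}$ up to logarithms (Bubeck et al., 2013).

Genalti and Metelli (2026) determined what changes when $u$ is unknown. The distribution-free rate $\Phi_{free}$ and the distribution-dependent rate $\Phi_{dep}$ of a strategy must satisfy
$$\Phi_{dep}=\Omega\big((T/\Phi_{free})^{1/\rho}\big),\qquad \Phi_{free}=\Omega(\Phi_{\min}),\qquad \Phi_{\min}:=K^{\frac{\rho}{1+\rho}}T^{\frac1{1+\rho}}.\tag{1}$$
Their Explore-Then-Commit (ETC) algorithm, `AdaR-ETC`, attains this *frontier* up to logarithms.

These results concern averages over runs. A learner who invests or allocates resources sees only one run, so it also matters how likely that run is to go badly. Known results on regret tails suggest that frontier strategies can be very safe: they explore polynomially often, and the failure probability usually decays exponentially in the amount of exploration. We show that this suggestion is wrong.

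**Contributions.** Consider the strategies whose expected regret is at most $u^{1/(1+\epsilon)}\Phi$ for every $u$. We prove that the smallest worst-case probability of a regret of $u^{1/(1+\epsilon)}x$ or more is $\exp(-\Theta(\Psi^*_\Phi(x)))$, where (Theorem 9)
$$\Psi^*_\Phi(x)=\min\left\{\frac{\Phi}{K}\Big(\frac xT\Big)^{1/\rho},\;\; x\Big(\frac{\Phi}{T}\Big)^{1/\rho}\log\frac T\Phi\right\}.\tag{2}$$
The first term is the familiar risk that a good arm hides its large rewards. The second is the risk that a bad arm shows large rewards too often. It is the price of not knowing $u$, and it is the smaller term as soon as $x\ge\Phi\,(K\log(T/\Phi))^{\epsilon}$.

The upper bound is attained by a new algorithm, `Explore-Then-Verify` (`ETV`), which is given neither $u$ nor the threshold $x$ (Theorem 7). It can also be run without $\epsilon$ (Corollary 10). No logarithmic factor is lost, in the expectation or in the exponent.

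We then add the failure probability to (1) as a third coordinate (Theorem 11). For fixed $K$, linear regret can have probability $e^{-\Omega(\ell_T)}$ if and only if
$$\ell_T=o(\Phi_{dep})\qquad\text{and}\qquad \ell_T=O\big(T(\Phi_{free}/T)^{1/\rho}\log T\big).\tag{3}$$
Necessity holds on every fixed instance with polynomial tails and a unique optimal arm. On the frontier, the second condition reads $\ell_T=O(T\log T/\Phi_{dep})$, so it tightens as exploration grows.

Finally, ETC is far from attaining (2). For fixed $K$, two batches suffice for the expected regret, but the optimal tail takes $\Theta(\log T)$ batches (Theorems 6 and 7). Table 1 illustrates the results.

| Moment bound | Strategy | Worst-case probability of regret at least $\sqrt u\,T/8$ |
|---|---|---|
| known | a suitable ETC | $\exp(-\Omega(T^{2/3}))$ |
| unknown | every ETC | at least $T^{-O(1)}$ |
| unknown | best possible (`ETV`) | $\exp(-\Theta(T^{1/3}\log T))$ |

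*Table 1: $\epsilon=1$, fixed $K$, and expected regret $O(\sqrt u\,T^{2/3})$.*

## 2 Heavy-Tailed Bandits

**Interaction Protocol.** An instance $\underline\nu=(\nu_1,\dots,\nu_K)$ consists of $K\ge2$ laws on $\mathbb R$, with means $\mu_i$, best mean $\mu^*$ and gaps $\Delta_i=\mu^*-\mu_i$. In each of $T\ge K$ rounds, a strategy $\pi$ pulls an arm and observes an independent draw from its law. The strategy may be randomized and may depend on $K$ and $T$. Let $N_i(t)$ count the pulls of arm $i$ in the first $t$ rounds. The regret and its expectation are
$$\mathcal R_T=\sum_{i}\Delta_iN_i(T),\qquad R_T=\mathbb E[\mathcal R_T].$$
Thus $\mathcal R_T$ is the pseudo-regret. It excludes the noise in the collected rewards, which can be heavy-tailed even under optimal play.

The *scale* of an instance is
$$U=U_\epsilon(\underline\nu)=\max_i\big(\mathbb E_{\nu_i}|X|^{1+\epsilon}\big)^{1/(1+\epsilon)}.$$
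We consider instances with $0<U<\infty$. They satisfy $|\mu_i|\le U$ and $\Delta_i\le2U$. The letters $c$ and $C$ denote positive constants that depend only on $\epsilon$ and may change from line to line.

**Adaptivity and Regret Tails.** The cost of an unknown scale in expected regret was studied by Hadiji and Stoltz (2023) for bounded rewards, and by Genalti et al. (2024) and Genalti and Metelli (2026) for heavy tails. Do and Nguyen (2026) characterize assumptions under which this cost disappears.

Salomon and Audibert (2011) and Fan and Glynn (2025) showed that strategies with logarithmic expected regret can have heavy regret tails. Panda and Agrawal (2026) study such tails for general reward classes.

Two works on regret tails are closest to ours. Simchi-Levi et al. (2023) consider light-tailed noise and means in $[0,1]$. Under expected regret $T^\alpha$ in the worst case and $f(T)$ on each instance, they find the optimal worst-case exponent $\min\{x/T^{1-\alpha},f(T)\}$. Gupta et al. (2026) give a scale-free strategy whose exponent on each sub-exponential instance is at least of the order of its exploration budget. They impose no distribution-free guarantee. In both works, a larger exploration budget never worsens the exponent.

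In mean estimation, Devroye et al. (2016) showed that without knowledge of the variance no estimator is sub-Gaussian over a wide range of confidence levels. Their argument compares laws under which a rare value appears at different rates, and it is the nearest ancestor of our Theorem 4.

> This paper answers two questions about strategies that do not know $u$.
>
> 1. *Given their guarantees in expectation, how light can the tail of their regret be?*
> 2. *Does Explore-Then-Commit still suffice, and if not, what does?*

## 3 Regret Rates and Failure Exponents

We use the rates of Genalti and Metelli (2026), for a given $K$.

**Definition 1 (Regret rates).** The *regret profile* of $\pi$ is $\Phi^\pi_\epsilon=\sup_{\underline\nu}R_T/U_\epsilon(\underline\nu)$. The strategy admits the distribution-free rate $\Phi_{free}$ if $\Phi_\epsilon^\pi\le\Phi_{free}$ for every $T$. It admits the distribution-dependent rate $\Phi_{dep}$ if $\limsup_{T}R_T/\Phi_{dep}\le\sum_i\Delta_i$ on every instance.

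Since $U_\epsilon\le U_1$, we have $\Phi_1^\pi\le\Phi_\epsilon^\pi$. We normalize the tail in the same way.

**Definition 2 (Failure exponent).** For $x>0$,
$$\Psi^\pi_\epsilon(x)=-\log\,\sup_{\underline\nu}\;\mathbb P_{\underline\nu}\big(\mathcal R_T\ge x\,U_\epsilon(\underline\nu)\big).$$

A larger exponent means a safer strategy.

An *ETC strategy with budget $n$* explores in round-robin order for a fixed number of rounds, pulling each arm $n-1$ or $n$ times. It then plays one arm, chosen by an arbitrary rule, until the end. The following benchmark uses Lepski's method of intersecting confidence intervals, as in Devroye et al. (2016).

**Proposition 3 (Known moment bound).** Suppose $\epsilon$ and a bound $V\ge U$ are known, and let $Kn\le T$. Some ETC strategy with budget $n$ satisfies, for every $\ell\ge1$ and with probability at least $1-e^{-\ell}$,
$$\mathcal R_T\le CV\Big(Kn+T\big((\ell+\log K)/n\big)^\rho\Big).$$

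So with $u$ known, $K$ fixed and $n=o(T)$, linear regret has probability $e^{-\Omega(n)}$.

## 4 Lower Bounds: *A jackpot has to be believed*

Suppose that an arm pays a very large reward about once every $1/\beta$ pulls. If this frequency is real, abandoning the arm costs about $T\beta^\rho$ times the scale of the instance. A strategy with profile $\Phi$ must therefore keep playing the arm once $\beta$ exceeds a multiple of $(\Phi/T)^{1/\rho}$. A learner who knows $u$ can dismiss such rewards as incompatible with the moment bound. A learner who does not know $u$ cannot. Hence about $\beta N$ outliers are enough for a bad arm to be played $N$ times.

All results of this section allow the strategy to know $\epsilon$.

**Theorem 4 (False jackpots).** Let $\Phi^\pi_\epsilon\le\Phi\le T/24$ and $\beta=(24\Phi/T)^{1/\rho}$. Take any instance, any arm $i$ and any $h\ge4U/\beta$, and let $q=\nu_i([h,2h])$. For every integer $1\le N\le\lceil T/2\rceil$,
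$$\mathbb P\big(N_i(T)\ge N\big)\ge\tfrac14\,q^{2\beta N}.$$

Combining this with the hidden-reward instance of Hadiji and Stoltz (2023) and Genalti and Metelli (2026) gives both terms of (2).

**Theorem 5 (Limit on the failure exponent).** Let $\Phi^\pi_\epsilon\le\Phi\le T/24$. For every $1\le x\le T/8$,
$$\Psi^\pi_\epsilon(x)\le\log4+C\min\left\{\frac{\Phi_1^\pi}{K}\Big(\frac xT\Big)^{1/\rho},\;x\Big(\frac\Phi T\Big)^{1/\rho}\log\frac T\Phi\right\}.$$

A strategy that rarely revises its decisions can be misled by far fewer outliers. We say that $\pi$ *uses $B$ batches* if it splits the horizon into at most $B$ intervals and fixes the length and the actions of each interval at its start, based on the past.

**Theorem 6 (Commitment is fragile).** Let $\Phi^\pi_\epsilon\le\Phi\le T/24$.

(a) Let $\pi$ be an ETC strategy with budget $n$. In the setting of Theorem 4, $\mathbb P(N_i(T)>T/2)\ge\frac14q^{2\beta n}$. Moreover,
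$$\Psi^\pi_\epsilon(T/8)\le\log4+Cn(\Phi/T)^{1/\rho}\log(T/\Phi).$$

(b) Fix $K$ and $\gamma>0$, and let $T\to\infty$ with $\Phi_{\min}\le\Phi\le T^{1-\gamma}$. If $\pi$ uses $o(\log T)$ batches, there are thresholds $x_T\in[\Phi,T/8]$ with $\Psi^\pi_\epsilon(x_T)=o(\Psi^*_\Phi(x_T))$.

**Interpretation.** An ETC strategy on the frontier has $n(\Phi/T)^{1/\rho}=O(1)$, so it suffers linear regret with probability at least $T^{-O(1)}$. This includes every ETC strategy with $\Phi=O(\Phi_{\min})$, because the instance $(\delta_1,\delta_0,\dots,\delta_0)$ gives $(K-1)(n-1)\le\Phi$. No choice of estimator repairs this. For fixed $K$, `AdaR-ETC` is within logarithms of the frontier, so its failure exponent is at most polylogarithmic.

## 5 Explore-Then-Verify Suffices for the Optimal Tail

`ETV` replaces commitment by *runs* of doubling length. After each run, the arm just played is judged again on the new rewards alone.

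For a sample of size $N$ and an integer $1\le b\le N$, form $b$ disjoint blocks of size $\lfloor N/b\rfloor$. The Median of Means $\mathrm{MoM}_b$ is the $\lceil b/2\rceil$-th smallest block average.

> **Algorithm 1: `Explore-Then-Verify` (`ETV`)**
>
> **Input:** an integer $1\le n\le T/K$, a real $m\in[1,n]$ and a real $\kappa\in[1,\kappa_{\max}]$, where $\kappa_{\max}=\min\{n,\,(T/m)\log(eT/n)\}$.
>
> **Notation:** The *levels* are the numbers $k\in\{1,2,4,\dots\}$ with $k\le\kappa$. Run $r\ge0$ of an arm consists of $n_r=2^rn$ consecutive pulls. The estimate $\widehat\mu^{\,k}_{i,r}$ is $\mathrm{MoM}_{b(k,r)}$ of the rewards in run $r$ of arm $i$, where
> $$b(k,r)=\Big\lceil\max\Big\{\frac{n_r}{m},\;\frac{k}{r+1}\Big\}\Big\rceil\le n_r .$$
>
> 1. Play run $0$ of every arm $i$ and set $r_i\gets0$.
> 2. For each level $k$, let the *shortlist* $S_k$ consist of the $\lceil K/k^2\rceil$ arms with the largest $\widehat\mu^{\,k}_{i,0}$.
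> 3. Repeat until round $T$: choose an arm $i$ with the largest *index* $\max_{k:\,i\in S_k}\widehat\mu^{\,k}_{i,r_i}$, set $r_i\gets r_i+1$, and play run $r_i$ of arm $i$.

Ties are broken by arm number. Every arm has an index, because $S_1$ contains all arms.

**Block Size.** Blocks never hold more than $m$ rewards. Sustaining a false jackpot through a run of length $n_r$ thus takes about $n_r/m$ atypical blocks, which matches Theorem 4 with $\beta\approx1/m$. The price is a bias of order $Um^{-\rho}$.

**Shortlists.** An underestimated arm may never be played again. A good arm therefore needs an estimate with many blocks from the start. Such estimates are biased, and using them for every arm would lose a power of $K$. The shortlists grant $k$ blocks to only about $K/k^2$ arms. The divisor $r+1$ lowers the number of blocks as the runs grow and each block becomes more reliable. This is what yields the exact logarithm in (2).

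**Regret Guarantees.** The algorithm uses neither $u$, $\epsilon$ nor a confidence level.

**Theorem 7 (Distribution-free regret of `ETV`).** For every $\epsilon\in(0,1]$, every instance and every $\ell\ge1$, with probability at least $1-e^{-\ell}$,
$$\mathcal R_T\le CU\left(Kn+\frac{T}{m^{\rho}}+T\Big(\frac\ell n\Big)^\rho+\frac{m\ell}{\log(em)}+\frac{T\ell}{\kappa}\right).\tag{4}$$
Consequently, $\Phi^\pi_\epsilon\le C(Kn+Tm^{-\rho}+T/\kappa)$.

If $\kappa=\kappa_{\max}$, the last two terms of (4) can be replaced by $m\ell/\log(e\min\{m,T/n\})$, and $\Phi^\pi_\epsilon\le C(Kn+Tm^{-\rho})$.

The algorithm uses at most $2+K\log_2(T/(Kn))$ batches.

On a fixed instance, verification costs nothing to first order.

**Theorem 8 (Distribution-dependent regret of `ETV`).** Fix $K$. Let the parameters depend on $T$ so that $m\to\infty$, $\kappa/\log T\to\infty$ and $\kappa/n\to0$. Then $R_T/n\to\sum_i\Delta_i$ on every instance.

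## 6 Characterizing the Regret Tail

**The Optimal Tail.** The bounds of the last two sections match.

**Theorem 9 (Optimal failure exponent).** There is a constant $A\ge1$, depending only on $\epsilon$, such that the following holds whenever $A\Phi_{\min}\le\Phi\le T/24$.

(a) Every strategy with $\Phi_\epsilon^\pi\le\Phi$ satisfies $\Psi^\pi_\epsilon(x)\le C\,\Psi^*_\Phi(x)$ for all $x\in[\Phi,T/8]$.

(b) `ETV` with $n=\lceil\Phi/(AK)\rceil$, $m=(AT/\Phi)^{1/\rho}$ and $\kappa=\kappa_{\max}$ satisfies $\Phi_\epsilon^\pi\le\Phi$ and $\Psi^\pi_\epsilon(x)\ge c\,\Psi^*_\Phi(x)$ for all $x\in[\Phi,T/8]$.

In particular, once $\Phi$ is fixed, a strategy designed for a single threshold gains at most a constant factor in the exponent.

**Unknown $\epsilon$.** Genalti and Metelli (2026) remove the knowledge of $\epsilon$ by calibrating to $\epsilon=1$. This gives the profile $\phi_\epsilon=T(K/T)^{2\rho/3}$ up to logarithms. The same calibration of `ETV` has the best tail compatible with that profile, at every moment order.

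**Corollary 10 (`ETV` without $\epsilon$).** Let $n=m=\lfloor(T/K)^{2/3}\rfloor$ and $\kappa=\kappa_{\max}$, and put
$$\psi_\epsilon(x)=\min\big\{n(x/T)^{1/\rho},\,(x/n)\log(en)\big\}.$$
For every $\epsilon\in(0,1]$, `ETV` satisfies $\Phi^\pi_\epsilon\le C\phi_\epsilon$, and $\Psi^\pi_\epsilon(x)\ge c\,\psi_\epsilon(x)$ for all $x\ge C\phi_\epsilon$.

Conversely, let $D\ge1$. Every strategy with $\Phi_1^\pi\le D\phi_1$ and $\Phi_\epsilon^\pi\le D\phi_\epsilon\le T/24$ satisfies $\Psi^\pi_\epsilon(x)\le C_{\epsilon,D}\,\psi_\epsilon(x)$ for all $x\in[\phi_\epsilon,T/8]$.

**A Three-Way Frontier.** An instance has *polynomial tails* if there is $\alpha>0$ such that, for all large $h$, every arm gives mass at least $h^{-\alpha}$ to each of $[h,2h]$ and $[-2h,-h]$. Shifted Student laws with more than $1+\epsilon$ degrees of freedom are an example. Let $\Delta_{\min}$ be the smallest positive gap.

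**Theorem 11 (Three-way frontier).** Fix $K$, $\epsilon$ and $\gamma>0$. Let $\Phi_{free}\le T^{1-\gamma}$ and $\Phi_{dep}$ be sequences that satisfy (1) as $T\to\infty$.

(a) Let $\pi$ admit these two rates. On every instance with polynomial tails and a unique optimal arm, the sequence $\ell_T=-\log\mathbb P(\mathcal R_T\ge\Delta_{\min}T/2)$ satisfies (3).

(b) Let $\ell_T>0$ be any sequence that satisfies (3). Then `ETV` can be tuned, for large $T$, to admit the rates $O(\Phi_{free})$ and $\Phi_{dep}$ and to satisfy $\Psi^\pi_\epsilon(\eta T)=\Omega(\ell_T)$ for every fixed $\eta>0$.

**Which Point Is Safest?** Up to constants, the polynomial points of the frontier are $\Phi_{dep}=T^a$ and $\Phi_{free}=T^{1-\rho a}$, for $0<a\le1/(1+\rho)$. By Theorem 11, the best probability of linear regret at such a point is
$$\exp\big(-T^{\min\{a,\,1-a\}+o(1)}\big).$$
Since $1/(1+\rho)\ge2/3$, the safest value $a=1/2$ lies inside the frontier for every $\epsilon$. Beyond it, a better distribution-free rate obliges the learner to believe rarer jackpots, and failure becomes more likely. At the minimax point $a=1/(1+\rho)$, the exponent has fallen to $\Theta(T^{\epsilon/(1+2\epsilon)}\log T)$.

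## 7 Conclusions and Future Directions

Not knowing the moment bound has a cost in the regret tail, beyond its cost in expectation. We determined that cost, showed that ETC pays far more, and gave an algorithm that is optimal at all thresholds.

Three questions remain. Our exponents are sharp only up to constants. The batch count is sharp only for fixed $K$. Finally, `ETV` uses the horizon, and we do not know the three-way frontier for anytime strategies.

## Appendix A: Proofs of the Lower Bounds

Let $\mathcal F_t$ be generated by the random seed of the strategy and the first $t$ rounds. We use a standard change of measure (see Kaufmann et al., 2016, Lemma 1).

**Lemma 12.** Let $\underline\nu$ and $\underline\nu'$ differ only in arm $i$, with $\mathrm{KL}(\nu_i'\|\nu_i)\le d$, and let $\mathbb P,\mathbb P'$ be the laws of the interaction. Let $\tau\le T$ be a stopping time, and let $E\in\mathcal F_\tau$ satisfy $\mathbb P'(E)\ge v>0$. Then
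$$\log\frac1{\mathbb P(E)}\le\frac{d\,\mathbb E'[N_i(\tau)]+\log2}{v}.$$

*Proof.* By the chain rule, $\mathrm{KL}(\mathbb P'\|\mathbb P)$ restricted to $\mathcal F_\tau$ is at most $d\,\mathbb E'[N_i(\tau)]$. By data processing, it is at least the binary divergence $\mathrm{kl}(\mathbb P'(E),\mathbb P(E))$. The latter is at least $\mathbb P'(E)\log(1/\mathbb P(E))-\log2$. ∎

### Proof of Theorem 4

We may assume $q>0$. Obtain $\underline\nu'$ by replacing $\nu_i$ with
$$\nu_i'=(1-\beta)\nu_i+\beta\,\nu_i(\,\cdot\mid[h,2h]).$$
By convexity of the divergence, $\mathrm{KL}(\nu'_i\|\nu_i)\le\beta\log(1/q)$.

The new mean is at least $\beta h-U$. Since $U\le\beta h/4$, every other arm has gap at least $\beta h-2U\ge\beta h/2$ in $\underline\nu'$. The scale of $\underline\nu'$ is at most $U+2h\beta^{1-\rho}\le3h\beta^{1-\rho}$. The guarantee $\Phi^\pi_\epsilon\le\Phi$, applied to $\underline\nu'$, gives
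$$\mathbb E'[T-N_i(T)]\le\frac{3h\beta^{1-\rho}\,\Phi}{\beta h/2}=6\Phi\beta^{-\rho}=\frac T4.$$
By Markov's inequality,
$$\mathbb P'\big(N_i(T)>T/2\big)\ge1/2.\tag{5}$$
Let $\tau$ be the round of the $N$-th pull of arm $i$, or $T$ if there is none. The event $\{N_i(T)\ge N\}$ lies in $\mathcal F_\tau$ and contains the event in (5). Also $N_i(\tau)\le N$. Lemma 12 with $v=1/2$ gives the claim. ∎

### Proof of Theorem 5

*Second term.* Let $\beta$ be as in Theorem 4 and $h=4/\beta\ge4$. Consider the instance
$$\nu_1=\delta_1,\qquad\nu_2=(1-h^{-2})\delta_0+h^{-2}\delta_h,\qquad\nu_j=\delta_0\quad(j\ge3).\tag{6}$$
It has $U=1$ and $\Delta_2\ge3/4$. For arm $2$ we have $q=h^{-2}$, so
$$\beta\log(1/q)=2\beta\log(4/\beta)\le C(\Phi/T)^{1/\rho}\log(T/\Phi).\tag{7}$$
Take $N=\lceil4x/3\rceil\le7x/3\le T/2$. Then $N_2(T)\ge N$ implies $\mathcal R_T\ge x$, and Theorem 4 gives the bound.

*First term.* The instance $\underline\nu'=(\delta_1,\delta_0,\dots,\delta_0)$ has scale $1$ at every order. Hence $\sum_{i\ge2}\mathbb E'[N_i(T)]\le\Phi_1^\pi\le T/24$. Choose $i\ge2$ with $\mathbb E'[N_i(T)]\le2\Phi_1^\pi/K$. The event $E=\{N_i(T)\le T/2\}$ has $\mathbb P'(E)\ge1/2$.

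Let $\xi=(4x/T)^{1/\rho}\le1/4$. Obtain $\underline\nu$ by giving arm $i$ the law $(1-\xi)\delta_0+\xi\delta_{2/\xi}$. This instance has scale $U=2\xi^{-\rho}=T/(2x)$, and every arm other than $i$ has gap at least $1$. So $\mathcal R_T\ge T/2=xU$ on $E$.

Finally, $\mathrm{KL}(\delta_0\|\nu_i)=-\log(1-\xi)\le2\xi$. Lemma 12 with $\tau=T$ gives $-\log\mathbb P(E)\le\log4+8\xi\Phi_1^\pi/K$. ∎

### Proof of Theorem 6

(a) Let $\tau$ be the last exploration round. The event in (5) lies in $\mathcal F_\tau$, and $N_i(\tau)\le n$. Lemma 12 gives the first claim. The second follows by applying the first to the instance (6) and using (7).

(b) Use the instance (6), the arm $i=2$, and the alternative $\underline\nu'$ from the proof of Theorem 4. Let $B=o(\log T)$ bound the number of batches, and set
$$a_0=\lceil2\sqrt{\Phi T}\rceil,\qquad\lambda=\big\lfloor(T/(8a_0))^{1/(2B)}\big\rfloor,\qquad a_j=a_0\lambda^j.$$
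Then $a_{2B}\le T/8$. Also $\lambda\to\infty$, because $\Phi\le T^{1-\gamma}$.

Let $0=M_0\le M_1\le\dots\le M_B=N_2(T)$ be the numbers of pulls of arm $2$ at the ends of the batches, allowing empty batches. For $0\le j<2B$, define
$$E_j=\{M_{b-1}<a_j\text{ and }M_b\ge a_{j+1}\text{ for some }b\}.$$
At least $B$ of the $2B$ intervals $[a_j,a_{j+1})$ contain no $M_b$. If $N_2(T)>T/2$, then $E_j$ occurs for each such interval. By (5), $\sum_j\mathbb P'(E_j)\ge B/2$, so some $j$ has $\mathbb P'(E_j)\ge1/4$.

Let $\tau$ be the round of the $a_j$-th pull of arm $2$, or $T$ if there is none. All actions of the batch containing that pull are already fixed at time $\tau$. Hence $E_j\in\mathcal F_\tau$.

Under (6), the event $E_j$ implies $\mathcal R_T\ge x_T:=\frac34a_{j+1}$, and $x_T\in[\sqrt{\Phi T},T/8]$ for large $T$. Let $F_T$ be the second term of (2) at $x_T$. Lemma 12 with $v=1/4$ and (7) give
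$$\Psi^\pi_\epsilon(x_T)\le\log16+4a_j\beta\log(1/q)\le\log16+CF_T/\lambda.$$
Since $x_T\ge\Phi\ge\Phi_{\min}$, we have $F_T\ge K\log(T/\Phi)\to\infty$. So the right-hand side is $o(F_T)$.

The ratio of the first term of (2) to the second is $(x_T/\Phi)^{1/\epsilon}/(K\log(T/\Phi))$, which tends to infinity. Therefore $F_T=\Psi^*_\Phi(x_T)$ for large $T$. ∎

## Appendix B: Proofs of the Upper Bounds

The next lemma is the usual analysis of the Median of Means (Bubeck et al., 2013), arranged so that one random variable controls every number of blocks.

**Lemma 13.** Consider $N$ i.i.d. samples with mean $\mu$ and $\mathbb E|X|^{1+\epsilon}\le1$. There is a function $Z\ge0$ of the sample such that $\mathbb P(Z>z)\le e^{-z}$ for all $z\ge0$, and
$$|\mathrm{MoM}_b-\mu|\le64\,(b/N)^\rho\,e^{2Z/b}\qquad\text{for all }1\le b\le N.$$

*Proof.* Let $p=1+\epsilon$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_jY_j|^p\le2\sum_j\mathbb E|Y_j|^p$ for independent centered $Y_j$. We have $\mathbb E|X-\mu|^p\le2^p$, and the block size is at least $N/(2b)$. So each block average $\overline X$ satisfies
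$$\mathbb E|\overline X-\mu|\le2^{1+1/p}(2b/N)^\rho=4(b/N)^\rho.$$
For $t\ge1$, a block average deviates by more than $16t(b/N)^\rho$ with probability at most $1/(4t)$. The median deviates that much only if at least $b/2$ blocks do. This has probability at most $2^b(4t)^{-b/2}=t^{-b/2}$.

With $t=4e^{2z/b}$, the probability is at most $2^{-b}e^{-z}$. Let $Z$ be the smallest nonnegative number for which all the claimed inequalities hold. A union bound over $b$ completes the proof. ∎

### Proof of Proposition 3

Pull each arm $n$ times. For each arm, form the intervals
$$J_b=\big[\mathrm{MoM}_b-64e^2V(b/n)^\rho,\;\mathrm{MoM}_b+64e^2V(b/n)^\rho\big],\qquad1\le b\le n.$$
Let $\widehat b$ be the smallest integer such that $\bigcap_{b\ge\widehat b}J_b\neq\emptyset$, and estimate the mean by the midpoint of this intersection. Commit to the arm with the largest estimate.

Let $b^*=\lceil\ell+\log K\rceil$. If $b^*>n$, the claim follows from $\mathcal R_T\le2VT$. Otherwise, apply Lemma 13 to the rewards divided by $V$. With probability at least $1-e^{-\ell}$, every arm has $Z\le b^*$, and then its mean lies in $J_b$ for all $b\ge b^*$. Thus both its mean and its estimate lie in $J_{b^*}$. The chosen arm has gap at most $CV(b^*/n)^\rho$. ∎

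### Proof of Theorem 7

Multiplying all rewards by a positive constant does not change the actions, so assume $U=1$. Draw in advance an independent sample of size $n_r$ for every arm $i$ and every $r\ge0$. Let $Z_{i,r}$ be its variable from Lemma 13. We will use
$$r+1\le2^r\le n_r/m\le b(k,r)\le2\max\{n_r/m,\,k/(r+1)\}.\tag{8}$$

If $\ell>\rho\kappa/8$, then (4) follows from $\mathcal R_T\le2T$. Otherwise there is a level $k^*\in[4\ell/\rho,8\ell/\rho)$. It satisfies $k^*\ge8\ell\ge8$. Put
$$w=m^{-\rho}+(\ell/n)^\rho.$$

**Step 1: $S_{k^*}$ contains a good arm.** We use the counting argument of median elimination (Even-Dar et al., 2006). Call arm $i$ *accurate* if $Z_{i,0}\le k^*$. Since $b(k^*,0)\ge k^*$, an accurate arm satisfies
$$|\widehat\mu^{\,k^*}_{i,0}-\mu_i|\le64e^2\big(b(k^*,0)/n\big)^\rho\le Cw.$$
Fix an optimal arm $i^*$. Let $\mathcal E_1$ be the event that $i^*$ is accurate and fewer than $|S_{k^*}|$ arms are inaccurate. By Markov's inequality,
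$$\mathbb P(\mathcal E_1^c)\le\big(1+(k^*)^2\big)e^{-k^*}\le e^{-\ell}/3.$$

Define an arm $g\in S_{k^*}$ from the samples of run $0$ as follows. If $i^*\in S_{k^*}$, take $g=i^*$. Otherwise take the first accurate member of $S_{k^*}$, or its first member if none is accurate.

On $\mathcal E_1$, both $g$ and $i^*$ are accurate, and $\widehat\mu^{\,k^*}_{g,0}\ge\widehat\mu^{\,k^*}_{i^*,0}$. Hence $\Delta_g\le Cw$ and $\widehat\mu^{\,k^*}_{g,0}\ge\mu^*-Cw$.

**Step 2: the index of $g$ stays high.** Let $\mathcal E_2$ be the event that $Z_{g,r}\le\ell+r+1$ for all $r\ge1$. Since $g$ is independent of the samples with $r\ge1$,
$$\mathbb P(\mathcal E_2^c)\le\sum_{r\ge1}e^{-\ell-r-1}\le e^{-\ell}/3.$$
Fix $r\ge1$ and write $b=b(k^*,r)$. On $\mathcal E_2$, Lemma 13 and (8) give
$$|\widehat\mu^{\,k^*}_{g,r}-\mu_g|\le64e^2(b/n_r)^\rho e^{2\ell/b}.$$
There are two cases.

- If $n_r/m\ge k^*$, then $\ell\le b\le2n_r/m$. The error is at most $Cm^{-\rho}$.
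- If $n_r/m<k^*$, then $k^*/(r+1)\le b\le k^*$. So $e^{2\ell/b}\le e^{\rho(r+1)/2}\le2^{\rho(r+1)}$, and the error is at most $64e^2(2k^*/n)^\rho\le Cw$.

Therefore, on $\mathcal E_1\cap\mathcal E_2$, the largest index is always at least $\mu^*-Cw$.

**Step 3: each run is charged to the previous run of its arm.** Let $\mathcal Q$ be the set of pairs $(i,r)$ such that run $r+1$ of arm $i$ is started. The runs $(i,r)\in\mathcal Q$ are complete, so $\sum_{\mathcal Q}n_r\le T$. Since $n_{r+1}=2n_r$,
$$\mathcal R_T\le2Kn+2\sum_{(i,r)\in\mathcal Q}n_r\Delta_i.$$
Work on $\mathcal E_1\cap\mathcal E_2$ and take $(i,r)\in\mathcal Q$. By Step 2, some level $k$ with $i\in S_k$ has $\widehat\mu^{\,k}_{i,r}\ge\mu^*-Cw$. Write $b=b(k,r)$ and $s=n_r/b\in[1,m]$. Lemma 13 and $\Delta_i\le2$ give
$$\Delta_i\le Cw+64\min\big\{1,\;s^{-\rho}e^{2Z_{i,r}/b}\big\}.\tag{9}$$

For all $a,y\ge0$,
$$\min\{1,e^{y-a}\}\le e^{-a}+\frac{e\,y}{1+a}.$$
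This follows from convexity on $0\le y\le1+a$, and for larger $y$ the right-hand side exceeds $1$. Apply it with $a=\rho\log s$ and $y=2Z_{i,r}/b$. Since $s/(1+\rho\log s)$ is increasing on $[1,m]$,
$$n_r\min\big\{1,s^{-\rho}e^{2Z_{i,r}/b}\big\}\le n_rs^{-\rho}+\frac{2e\,s\,Z_{i,r}}{1+\rho\log s}\le n_rs^{-\rho}+\frac{Cm\,Z_{i,r}}{\log(em)}.$$
By (8), $n_rs^{-\rho}\le2n_rm^{-\rho}+2n_r^{1-\rho}(k/(r+1))^\rho$. Summing over $\mathcal Q$ gives
$$\mathcal R_T\le C\Big(Kn+Tw+\Sigma_1+\frac{m}{\log(em)}\Sigma_2\Big),\tag{10}$$
where
$$\Sigma_1=\sum_{\text{levels }k}\;\sum_{(i,r)\in\mathcal Q,\;i\in S_k}n_r^{1-\rho}\Big(\frac k{r+1}\Big)^\rho,\qquad\Sigma_2=\sum_{(i,r)\in\mathcal Q}Z_{i,r}.$$

**Step 4: $\Sigma_1\le CTm^{-\rho}$.** First let $k^2<K$, so that $|S_k|\le2K/k^2$. Run lengths grow geometrically, so $\sum_{r:(i,r)\in\mathcal Q}n_r^{1-\rho}\le CN_i(T)^{1-\rho}$. By Hölder's inequality, level $k$ contributes at most
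$$Ck^\rho|S_k|^\rho T^{1-\rho}\le CT^{1-\rho}(K/k)^\rho.$$
Summing over these levels gives at most $CT(K/T)^\rho\le CTm^{-\rho}$, because $Km\le T$.

Now let $k^2\ge K$, so that $|S_k|=1$. Every $(i,r)\in\mathcal Q$ has $r\le\bar r:=\lfloor\log_2(T/n)\rfloor$. We have $(\bar r+1)/(r+1)\le\bar r-r+1$ and $\bar r+1\ge\frac12\log(eT/n)$. Setting $j=\bar r-r$, level $k$ contributes at most
$$T^{1-\rho}\Big(\frac{k}{\bar r+1}\Big)^\rho\sum_{j\ge0}2^{-j(1-\rho)}(j+1)^\rho\le CT^{1-\rho}\Big(\frac{k}{\log(eT/n)}\Big)^\rho.$$
Summing over the powers of two $k\le(T/m)\log(eT/n)$ gives at most $CTm^{-\rho}$.

**Step 5: bounding $\Sigma_2$.** An arm $i$ with $j$ complete runs has $N_i(T)\ge2^{j-1}n$. By concavity of the logarithm, the total number of complete runs is at most
$$G=K\big(1+\log_2(T/(Kn))\big).$$
This also proves the batch count: the $K$ initial runs form one batch, and at most one run is incomplete.

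Let the algorithm continue past round $T$, and list the variables $Z_{i,r}$ in the order in which the runs are played. Each run uses a fresh sample, so each listed variable satisfies $\mathbb E[e^{Z/2}\mid\text{earlier runs}]\le2$. The sum $\Sigma_2$ is at most the sum of the first $\lfloor G\rfloor$ listed variables. By Markov's inequality, with probability at least $1-e^{-\ell}/3$,
$$\Sigma_2\le2(G\log2+\ell+\log3).$$
Moreover,
$$\log\frac T{Kn}=\log\frac{Tm^{-\rho}}{Kn}+\rho\log m\le\frac{Tm^{-\rho}}{Kn}+\log m.$$
Since $m\le n$, this gives $mG/\log(em)\le C(Kn+Tm^{-\rho})$. Substituting Steps 4 and 5 into (10) proves (4).

**Step 6: the remaining claims.** The right-hand side of (4) is at most $\ell$ times its value at $\ell=1$. Integrating the tail and using $m\le n$ gives $\Phi^\pi_\epsilon\le C(Kn+Tm^{-\rho}+T/\kappa)$.

For $\kappa=\kappa_{\max}$,
$$T\ell/\kappa\le T\ell/n+m\ell/\log(eT/n).$$
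If $\ell\le n$, then $T\ell/n\le T(\ell/n)^\rho$. If $\ell>n$, then $\mathcal R_T\le2T(\ell/n)^\rho$ holds trivially. This proves the simplified form of (4). Taking $\ell=1$ shows that $T/\kappa\le Tm^{-\rho}+Kn$, which gives the simplified bound on $\Phi^\pi_\epsilon$. ∎

### Proof of Theorem 8

Assume that $U=1$ and that some gap is positive. Apply Steps 1–3 above with $\ell=\log T$. For large $T$ we have $1\le\ell\le\rho\kappa/8$, and $w\to0$. By (8), every level $k$ satisfies
$$2^r\le b(k,r)\le\theta n_r,\qquad\theta=2\max\{1/m,\kappa/n\}\to0.$$
Let $\Delta_i>0$ and let $T$ be large. On $\mathcal E_1\cap\mathcal E_2$, inequality (9) shows that $(i,r)\in\mathcal Q$ implies $\Delta_i/2\le64\theta^\rho e^{2Z_{i,r}/2^r}$. Equivalently,
$$Z_{i,r}\ge2^rz_T,\qquad z_T=\tfrac12\log\frac{\Delta_i}{128\,\theta^\rho}\to\infty.$$
Therefore
$$n\le\mathbb E[N_i(T)]\le n+n\sum_{r\ge0}2^{r+1}e^{-2^rz_T}+Te^{-\ell}=(1+o(1))\,n.$$
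Multiplying by $\Delta_i$ and summing over the arms completes the proof. ∎

## Appendix C: Proofs of the Characterizations

### Proof of Theorem 9

(a) For $x\ge\Phi\ge\Phi_{\min}$, both terms of (2) are at least $1$. The claim follows from Theorem 5 and $\Phi_1^\pi\le\Phi$.

(b) Let $\phi=\Phi/A\ge\Phi_{\min}\ge K$. Then $Kn\le2\phi\le T$. The inequality $\phi\ge\Phi_{\min}$ is equivalent to $m\le\phi/K$, so $1\le m\le n$ and the parameters are admissible. Also $Tm^{-\rho}=\phi$ and $\min\{m,T/n\}\ge T/\phi$.

By Theorem 7, there is $C_1\ge1$, independent of $A$, such that $\Phi_\epsilon^\pi\le C_1\phi$ and, for every $\ell\ge1$, with probability at least $1-e^{-\ell}$,
$$\frac{\mathcal R_T}{U}\le C_1\Big(\phi+T\Big(\frac{K\ell}{\phi}\Big)^\rho+\frac{m\ell}{\log(T/\phi)}\Big).$$
At $\ell=1$, each of the last two terms is at most $\phi$. After tripling $C_1$, the bound therefore holds for all $\ell>0$.

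Set $A=2C_1$, so that $\Phi^\pi_\epsilon\le\Phi$. For $x\ge\Phi$ and $\ell=c\,\Psi_\Phi^*(x)$, the right-hand side is at most
$$x\Big(\tfrac12+C_1(cA)^\rho+C_1cA^{1/\rho}\Big).$$
This is less than $x$ if $c$ is small enough. ∎

### Proof of Corollary 10

We have $\frac12(T/K)^{2/3}\le n\le(T/K)^{2/3}$. Hence $Kn\le Tn^{-\rho}\le2\phi_\epsilon$ and $T/n\ge\sqrt n$. Theorem 7 gives $\Phi_\epsilon^\pi\le C\phi_\epsilon$ and, for $\ell\ge1$, with probability at least $1-e^{-\ell}$,
$$\mathcal R_T\le CU\big(T(\ell/n)^\rho+n\ell/\log(en)\big).$$
For $\ell=c\,\psi_\epsilon(x)$ with $c$ small, the right-hand side is less than $xU$. For $x\ge\phi_\epsilon$ we have $\psi_\epsilon(x)\ge x/(2\phi_\epsilon)$, so this $\ell$ is at least $1$ once $x\ge C\phi_\epsilon$.

For the converse, apply Theorem 5 with $\Phi=D\phi_\epsilon$. We have
$$\Phi_1^\pi/K\le2Dn,\qquad(\Phi/T)^{1/\rho}\le D^{1/\rho}/n,\qquad\log(T/\Phi)\le\log(en).$$
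The term $\log4$ is absorbed because $\psi_\epsilon(x)\ge1/2$. ∎

### Proof of Theorem 11

(a) For the second condition in (3), apply Theorem 4 to a suboptimal arm, with $\Phi=\Phi_{free}$, $h=4U/\beta$ and $N=\lceil T/2\rceil$. Here $h\to\infty$ and $\log h=O(\log T)$. Polynomial tails give $\log(1/q)=O(\log T)$. Hence $\ell_T\le\log4+O(T\beta\log T)$. By (1), $T\beta\to\infty$, and the condition follows.

The first condition follows from the usual change of measure on the optimal arm $i^*$ (Fan and Glynn, 2025; Simchi-Levi et al., 2023). Fix a small $\xi>0$ and let $h=4U/\xi$. Obtain $\underline\nu'$ by replacing $\nu_{i^*}$ with
$$(1-\xi)\nu_{i^*}+\xi\,\nu_{i^*}(\,\cdot\mid[-2h,-h]).$$
By convexity, the divergence in Lemma 12 is at most $d=\alpha\xi\log(4U/\xi)$.

The new mean is at most $-3U$. So in $\underline\nu'$ arm $i^*$ has gap at least $2U$, and every other arm has gap at most $2U$. The rate $\Phi_{dep}$ then gives $\mathbb E'[N_{i^*}(T)]\le K\Phi_{dep}$ for large $T$. The rate $\Phi_{free}=o(T)$ gives $\mathbb P'(N_{i^*}(T)\le T/2)\to1$.

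On the original instance, $N_{i^*}(T)\le T/2$ implies $\mathcal R_T\ge\Delta_{\min}T/2$. By Lemma 12, $\ell_T\le\log4+2dK\Phi_{dep}$ for large $T$. Now $\Phi_{dep}\to\infty$ by (1), and $d\to0$ as $\xi\to0$. Hence $\ell_T=o(\Phi_{dep})$.

(b) For large $T$, choose
$$n=\lfloor\min\{\Phi_{dep},\Phi_{free}\}\rfloor,\qquad m=\min\{n,(T/\Phi_{free})^{1/\rho}\},\qquad\kappa=\min\big\{\kappa_{\max},\max\{\ell_T,\sqrt n\}\big\}.$$
By (1), $m=\Theta((T/\Phi_{free})^{1/\rho})$. So $m=\Omega(T^{2\gamma})$ and $T/n\ge T^\gamma$. In particular, the parameters are admissible, and both $\log(em)$ and $\log(eT/n)$ are $\Theta(\log T)$.

Since $1/\rho\ge2$, the second condition in (3) gives $\ell_T=O(\Phi_{free}^2T^{-1}\log T)=o(\Phi_{free})$. Together with the first condition, this shows $\ell_T=o(n)$. The second condition also gives $\ell_T=O((T/m)\log(eT/n))$. Consequently,
$$\kappa=\Omega(\ell_T),\qquad\kappa=o(n),\qquad\kappa\ge\min\{\sqrt n,T/m\}=\Omega(T^\gamma).$$

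Theorem 8 shows that `ETV` admits the distribution-dependent rate $n\le\Phi_{dep}$. Since $T/\kappa\le Tm^{-\rho}+m$, Theorem 7 gives $\Phi_\epsilon^\pi=O(\Phi_{free})$.

Finally, apply (4) with $\ell=\zeta\kappa$, for a fixed $\zeta>0$. The first three terms are $o(T)$, and the last two are $O(\zeta T)$. For $\zeta$ small enough and $T$ large, the bound is less than $\eta TU$. Thus $\Psi^\pi_\epsilon(\eta T)\ge\zeta\kappa=\Omega(\ell_T)$. ∎
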